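# Beyond Exponential Discounting in Strategy Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategy Logic with discounting evaluates how well agents can achieve goals that lose value over time. For agents with perfect recall, Mittelmann, Murano and Perrussel gave a $(k+1)$-EXPTIME bound for model checking formulas with $k$ quantifier alternations, assuming exponential discounting and perfect information. We relax both assumptions. With hierarchical imperfect information, exact threshold model checking is decidable for all effectively given rational-valued discounting functions. The $(k+1)$-EXPTIME bound extends to this setting and to several non-exponential classes, including quasi-hyperbolic discounting. It does not extend to hyperbolic discounting. For $d(i)=1/(i+1)$, thresholds in binary and every $k\ge1$, the problem is $(k+2)$-EXPTIME-complete, already on a fixed two-position game with perfect information. Rounding this function to powers of two removes the extra exponential.

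## 1 Introduction

This paper studies how the shape of an agent's impatience affects the cost of verifying a multi-agent system. Strategy Logic (SL) [Mogavero et al., 2014] quantifies explicitly over strategies. Its extension $\mathrm{SL}^{\mathrm{disc}}[\mathcal D]$ [Mittelmann et al., 2023] multiplies the value of an event occurring $i$ steps ahead by $d(i)$, for a function $d$ from a set $\mathcal D$.

The main theorem of Mittelmann et al. places model checking with perfect recall and $k$ alternations in $(k+1)$-EXPTIME, provided that every function has the form $d(i)=\lambda^i$. Economists also use hyperbolic and quasi-hyperbolic functions [Loewenstein and Prelec, 1992; Laibson, 1997], and both worked examples of Mittelmann et al. involve non-exponential ones. Their theorem also assumes perfect information, and they leave imperfect information as future work.

**Contribution.** We allow hierarchical imperfect information, in which inner quantifiers observe at least as much as outer ones. For rational thresholds in binary and each fixed $k\ge 1$, we prove the following. The classes are defined in Section 4.

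| Discounting functions | Example | Model checking |
|---|---|---|
| eventually exponential, given in the input | quasi-hyperbolic | $(k+1)$-EXPTIME-complete |
| fixed finite set, all fast | $2^{-i}/(i+1)$ | $(k+1)$-EXPTIME-complete |
| fixed finite set, all dyadic | $2^{-\lceil\log_2(i+1)\rceil}$ | $(k+1)$-EXPTIME-complete |
| fixed finite set, all reciprocal, at least one hyperbolic | $1/(i+1)$ | $(k+2)$-EXPTIME-complete |
| effective | arbitrarily slow decay | decidable |

The upper bounds also hold for $k=0$, and the lower bounds hold with perfect information. By the time hierarchy theorem, hyperbolic discounting is thus strictly harder than exponential discounting for every $k\ge1$. The examples in the third and fourth rows differ by at most a factor of two, so the speed of decay does not determine the complexity.

**Outline.** Section 2 reviews earlier work. Section 3 defines the logic, and Section 4 introduces the classes of functions with examples. Section 5 proves the upper and lower bounds. Section 6 concludes.

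## 2 Related Work

Almagor et al. [2014] introduced LTL with arbitrary discounting functions and analysed its complexity for exponential ones. We use their assertions $(\psi>t)$ and $(\psi<t)$ and their unfolding of the discounted until. Their automata are guaranteed to be exact only on lasso words, and they observe that positivity of $\mathsf G\mathsf F_d\,p$ is not $\omega$-regular. The translation of Mittelmann et al. [2023, Proposition 1] replaces positivity by a Boolean formula for every assignment, which that observation rules out. We therefore do not rely on their proof.

To handle positivity we use the alternating-colour technique for Prompt-LTL [Kupferman et al., 2009]. Jacobs et al. [2018] applied it to distributed synthesis, and Fijalkow et al. [2018] studied a prompt version of SL using automata with counters. Bouyer et al. [2019] studied a quantitative SL in which each formula takes finitely many values in a given game.

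Boolean SL with imperfect information is undecidable. Berthon et al. [2021] introduced hierarchical instances and determined their complexity. We follow their automata scheme, which uses the narrowing operation of Kupferman and Vardi [1999].

Our lower bound uses the nested counters of Stockmeyer [1974] and Sistla et al. [1987], and the encoding of propositions by strategies of Mogavero et al. [2014]. Its new ingredient is a quantifier-free discounted formula that compares two exponentially long words.

## 3 Strategy Logic With Discounting and Observations

A *discounting function* is a non-increasing map $d:\mathbb N\to[0,1]$ with limit $0$. Let $\mathcal D$ be a set of such maps and $\mathrm{Ag}$ a nonempty finite set of agents.

**Definition 1.** Formulas are given by
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\exists^o x\,\varphi\mid(a,x)\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf U_d\,\varphi,$$
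where $p$ is an atomic proposition, $x$ a variable, $a\in\mathrm{Ag}$, $o$ an observation symbol and $d\in\mathcal D$.

We use the usual abbreviations, including $\mathsf F_d\varphi=\top\,\mathsf U_d\,\varphi$. In a *sentence*, every binding $(a,x)$ lies below a quantifier for $x$, and every temporal operator lies below a binding for each agent.

**Definition 2.** A *game* $\mathcal G$ has finite sets $\mathrm{Ac}$ of actions and $V$ of positions, an initial position $v_\iota$, an explicitly given transition function $\delta:V\times\mathrm{Ac}^{\mathrm{Ag}}\to V$, a labelling of positions by sets of propositions, and an equivalence $\sim_o$ on $V$ for each $o$.

A *history* is a word in $V^+$, and a *strategy* maps histories to actions. An *$o$-strategy* agrees on histories that have equal length and are pointwise $\sim_o$-equivalent. Information is *perfect* if every $\sim_o$ is equality. An *assignment* $\chi$ maps variables and agents to strategies. It extends a history $h$ by
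$$h^0=h,\qquad h^{i+1}=h^i\cdot\delta\big(\mathrm{last}(h^i),(\chi(a)(h^i))_{a\in\mathrm{Ag}}\big).$$

**Definition 3.** The value $[\![p]\!]_\chi(h)$ is $1$ if $p$ labels $\mathrm{last}(h)$, and $0$ otherwise. Negation is $x\mapsto1-x$, disjunction is maximum, and
$$
\begin{aligned}
[\![\exists^o x\,\varphi]\!]_\chi(h)&=\sup\{[\![\varphi]\!]_{\chi[x\mapsto\sigma]}(h):\sigma\text{ an $o$-strategy}\},\\
[\![(a,x)\varphi]\!]_\chi(h)&=[\![\varphi]\!]_{\chi[a\mapsto\chi(x)]}(h),\\
[\![\mathsf X\varphi]\!]_\chi(h)&=[\![\varphi]\!]_\chi(h^1),\\
[\![\varphi_1\mathsf U_d\varphi_2]\!]_\chi(h)&=\sup_{i\ge0}\min\Big(d(i)[\![\varphi_2]\!]_\chi(h^i),\ \min_{j<i}d(j)[\![\varphi_1]\!]_\chi(h^j)\Big).
\end{aligned}
$$
For $\mathsf U$, take $d\equiv1$. The value $[\![\varphi]\!]^{\mathcal G}$ of a sentence is its value at $v_\iota$.

Mittelmann et al. write the semantics at positions and with a maximum over strategies. We use histories, as Berthon et al. do, so that strategies keep their memory across temporal operators. We use a supremum because a maximum need not exist (Section 4.2).

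A pair $(\mathcal G,\varphi)$ is *hierarchical* if ${\sim_{o'}}\subseteq{\sim_o}$ whenever $\exists^{o'}$ occurs in the scope of $\exists^o$.

After deleting double negations, a *block* is a maximal sequence $\exists^o x_1\cdots\exists^o x_m$ of adjacent quantifiers with the same observation. A sentence has *at most $k$ alternations* if each branch of its syntax tree meets at most $k+1$ blocks. For prenex sentences with perfect information this is the usual count. A change of observation, or an operator between two quantifiers, starts a new block.

## 4 Discounting in Multi-Agent Games

### 4.1 Classes of Discounting Functions

**Definition 4.** A discounting function $d$ is:

- *effective* if it is rational-valued and is given by an algorithm, together with a bit saying whether it ever equals $0$;
- *eventually exponential* if it is given by rationals $d(0),\dots,d(\ell)$ and $\lambda\in[0,1)$ in binary, with $d(\ell+i)=d(\ell)\lambda^i$;
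- *reciprocal* if $d(i)=q/g(i)$, where $q$ is a positive integer, $g$ is integer-valued and computable in time polynomial in $i$, and $g(i)\ge i^\gamma$ for some $\gamma>0$ and all large $i$;
- a *power law* if $d(i)=\kappa\, i^{-\eta}(1+O(i^{-\gamma}))$, with $\kappa>0$ algebraic, $\eta>0$ rational and $\gamma>0$.

A reciprocal function is *fast* if $g(i)\ge2^{i^\gamma}$ for some $\gamma>0$ and all large $i$. It is *dyadic* if $q=1$ and every $g(i)$ is a power of two. It is *hyperbolic* if $g$ is a polynomial.

Every hyperbolic function is a power law. Quasi-hyperbolic functions with rational parameters are eventually exponential, with $\ell=1$.

### 4.2 Examples

**Hiring and bargaining.** In the secretary game of Mittelmann et al., Ann discounts by $1/(i+1)$ and Bob by $2^{-i}$. Both functions are reciprocal. If Ann has a partial observation $o$ and Bob sees everything, the sentence
$$\exists^o x\,\forall^{\mathrm{id}}y\,(\mathrm{Ann},x)(\mathrm{Bob},y)\,\mathsf F_{d_{\mathrm{Ann}}}\mathit{hired}$$
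gives a hierarchical instance with one alternation. The function describing the shrinking pie in their negotiation game is eventually exponential.

**Postponement.** Let $\mathcal G_2$ be the perfect-information game with one agent $a$, actions and positions $\{0,1\}$, initial position $0$ and $\delta(v,b)=b$. The proposition $p$ labels only position $1$. If $d$ never vanishes, then $\mathsf F_d\,p\vee\mathsf G\neg p$ has positive value on every play. Yet
$$\forall x\,(a,x)(\mathsf F_d\,p\vee\mathsf G\neg p)$$
has value $0$, since $p$ can be postponed arbitrarily long. So strict inequalities do not commute with quantifiers, and an algorithm must control them uniformly.

## 5 Model Checking

**Definition 5.** The *model-checking problem* asks, given a hierarchical pair $(\mathcal G,\varphi)$ with $\varphi$ a sentence, and a rational $\vartheta\in[0,1]$ in binary, whether $[\![\varphi]\!]^{\mathcal G}\ge\vartheta$.

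We write $\exp_0(x)=x$ and $\exp_{j+1}(x)=2^{\exp_j(x)}$.

### 5.1 Upper Bounds

Let $n$ be the input length. We decide both $[\![\varphi]\!]^{\mathcal G}>\vartheta$ and $[\![\varphi]\!]^{\mathcal G}<\vartheta$, and hence every comparison. The questions "$>1$" and "$<0$" are trivial and are excluded.

A sentence is a Boolean combination of atoms and sentences that begin with a block. We may therefore assume that $\varphi$ begins with a block. We rename variables apart and identify subformulas with their occurrences. The syntax then determines which variable each agent follows at each temporal operator.

**Tree automata.** We use alternating and nondeterministic parity tree automata (APT and NPT) on labellings of full trees $\Delta^*$. A branch is accepting if the largest priority it sees infinitely often is even. We need four standard facts.

1. Dualisation complements an APT, and NPTs are closed under projection of labels. Neither operation adds states.
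2. An APT with $M$ states and $r$ priorities has an equivalent NPT with $2^{O(Mr\log(Mr))}$ states and $O(Mr)$ priorities [Muller and Schupp, 1995]. It is computable in time polynomial in the description of the APT and exponential in a polynomial of $M$, $r$ and $|\Delta|$.
3. Let $\pi:\Delta'\to\Delta$ be onto. Replacing each direction $e$ of an APT by $\pi(e)$ gives an APT that accepts $\tau$ iff the original accepts $\tau\circ\pi$, where $\pi$ acts letter by letter. This is *narrowing* [Kupferman and Vardi, 1999].
4. Emptiness of an NPT with description size $m$ and $r$ priorities is decidable in time $m^{O(r)}$. A nonempty NPT accepts a regular tree, that is, the unfolding of a finite graph [Rabin, 1972; Grädel et al., 2002].

#### Assertions and clocks

An *assertion* is $(\psi>t)$ with $t\in[0,1)$, or $(\psi<t)$ with $t\in(0,1]$. Its *margin* is $[\![\psi]\!]-t$ or $t-[\![\psi]\!]$, respectively.

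A *clock* is a map $c:V^+\to\{0,1\}$, and $h$ is a *tick* if $c(h)=1$. A clock is *$N$-sparse* if any $N$ consecutive prefixes of a word include at most one tick, and *$N$-dense* if they include at least one. The clock of period $N$, which ticks when $N$ divides $|h|$, is both.

We define when an assertion *holds* at $(h,\chi,c)$.

- $(p>t)$ holds iff $p$ labels $\mathrm{last}(h)$, and $(p<t)$ holds iff it does not.
- $(\neg\psi>t)$ means $(\psi<1-t)$, and $(\neg\psi<t)$ means $(\psi>1-t)$.
- $(\psi_1\vee\psi_2>t)$ is the disjunction of the $(\psi_i>t)$, and $(\psi_1\vee\psi_2<t)$ is the conjunction of the $(\psi_i<t)$.
- $(\exists^o x\,\psi>t)$ requires $(\psi>t)$ for some $o$-strategy, and $(\exists^o x\,\psi<t)$ requires $(\psi<t)$ for all of them.
- A binding updates $\chi$ and $\mathsf X$ moves to $h^1$. Both keep the comparison.
- For $(\psi_1\mathsf U_d\psi_2>t)$, call $i$ *admitted* if $d(i)>t$. We require an admitted $i$ such that $(\psi_2>t/d(i))$ holds at $h^i$ and $(\psi_1>t/d(j))$ holds at $h^j$ for all $j<i$.
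- For $(\psi_1\mathsf U_d\psi_2<t)$, call $i$ admitted if $d(i)\ge t$. We require, for every admitted $i$, that $(\psi_2<t/d(i))$ holds at $h^i$ or $(\psi_1<t/d(j))$ holds at $h^j$ for some $j<i$.

The last two clauses cover $\mathsf U$ with $d\equiv1$. There is one addition. If $d\in\mathcal D$ never vanishes, the assertion $(\psi_1\mathsf U_d\psi_2>0)$ is called *clocked*, and we also require at most one tick among $h^0,\dots,h^{i-1}$.

Every other discounted until assertion admits finitely many indices. We call it *bounded*, and its *horizon* is the number of admitted indices. Thus each clause mentions only finitely many sub-assertions.

**Lemma 1.** Let $A$ be an assertion.

(a) For every $\varepsilon>0$ there is $N$ such that, for all $h,\chi$ and all $N$-sparse $c$, if $A$ has margin at least $\varepsilon$ then $A$ holds.

(b) For every $N$ there is $\varepsilon>0$ such that, for all $h,\chi$ and all $N$-dense $c$, if $A$ holds then $A$ has margin at least $\varepsilon$.

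*Proof.* We use induction on the formula, choosing constants that serve all of the finitely many sub-assertions.

An atomic assertion has a fixed positive margin when it holds, and a non-positive margin otherwise. Negation, binding and $\mathsf X$ preserve margins. For $\vee$ and $\exists$, the margin is the supremum of the sub-margins when the clause is existential, and their infimum when it is universal. So (b) is inherited, and (a) follows from the hypothesis for $\varepsilon/2$.

Let $A=(\psi_1\mathsf U_d\psi_2>t)$. Its margin is $\sup_i\mu_i$, where $\mu_i$ is the minimum of
$$d(i)[\![\psi_2]\!](h^i)-t\qquad\text{and}\qquad d(j)[\![\psi_1]\!](h^j)-t\quad(j<i).$$
For admitted $i$, each of these numbers is a sub-margin multiplied by a factor in $[d(i),1]$.

For (a), choose $i$ with $\mu_i\ge\varepsilon/2$. Then $d(i)\ge t+\varepsilon/2$, and the sub-margins are at least $\varepsilon/2$. If $A$ is clocked, $d(i)\ge\varepsilon/2$ bounds $i$ in terms of $\varepsilon$, and we take $N$ above this bound.

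For (b), it suffices to bound $d(i)$ from below at a witness $i$. It equals $1$ for $\mathsf U$, and it is at least the last admitted value if $A$ is bounded. If $A$ is clocked, density gives $i<2N$, so $d(i)\ge d(2N)>0$.

Finally, let $A=(\psi_1\mathsf U_d\psi_2<t)$. Its margin is $\inf_i(-\mu_i)$. For admitted $i$, the number $-\mu_i$ is a maximum of sub-margins multiplied by factors in $[t,1]$. For other $i$ we have $-\mu_i\ge t-d(i_0)>0$, where $i_0$ is the first index not admitted. Both claims follow. ∎

Let $\mathcal A$ be the finite set of assertions generated from $(\varphi>\vartheta)$, or from $(\varphi<\vartheta)$, by taking sub-assertions. All assertions about one subformula have the same comparison sign. Let $H$ be the maximum of $1$ and all horizons. Then $|\mathcal A|\le nH^n$.

An until assertion $A$ has *residuals* $A_m$, with $A_0=A$:

- if $A$ is bounded, $A_m$ replaces $d$ by $i\mapsto d(m+i)$, for each admitted $m$;
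- if $A$ is clocked, $A_1$ allows no tick instead of one.

Let $\mathcal B$ consist of $\mathcal A$ and all residuals, so that $H\le|\mathcal B|\le2nH^{n+1}$. Writing $\bigcirc$ for "at $h^1$", we have, according to the sign,
$$
\begin{aligned}
A_m&\iff(\psi_2>t/d(m))\vee\big((\psi_1>t/d(m))\wedge\bigcirc A_{m'}\big),\\
A_m&\iff(\psi_2<t/d(m))\wedge\big((\psi_1<t/d(m))\vee\bigcirc A_{m'}\big).
\end{aligned}\tag{1}
$$
For bounded $A$ we set $m'=m+1$. Once $m$ reaches the horizon, $A_m$ is the constant false for $>$ and true for $<$. For clocked $A$ we set $m'=m+c(h)$, and $A_2$ is false. For $\mathsf U$ we set $m=m'=0$. In the last two cases, truth is the least solution of (1) for $>$ and the greatest solution for $<$.

#### Chains of assertions

The set $\mathcal B$ can be exponentially large even for exponential discounting, for example when $\lambda=1-2^{-n}$. We avoid enumerating all its subsets by using implications between assertions.

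The *profile* of a residual $A_m$ of a bounded assertion with threshold $t$ is the sequence $(t/d(m+i))_{i\ge0}$. Here $x/0=\infty$, also for $x=0$.

**Lemma 2.** For $H$-sparse clocks, the following hold among elements of $\mathcal B$ about the same subformula.

(a) If $t\ge t'$, then $(\psi>t)$ implies $(\psi>t')$, and $(\psi<t')$ implies $(\psi<t)$.

(b) Among residuals of bounded assertions, a pointwise larger profile implies a smaller one for the sign $>$. A smaller one implies a larger one for the sign $<$.

*Proof.* We use induction on the formula. The profile determines the admitted indices and the thresholds of the sub-assertions. Lowering it admits more indices and lowers these thresholds. By (a) for the operands, this weakens a $>$ assertion and strengthens a $<$ assertion, which proves (b).

Part (a) follows from (b) or directly from the clauses, except when $(\psi>t)$ is bounded and $(\psi>t')$ is clocked. In that case a witness for the former has $i<H$. So $h^0,\dots,h^{i-1}$ contain at most one tick, and $i$ also witnesses the latter. ∎

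A *chain* is a subset of $\mathcal B$ totally ordered by the comparisons in Lemma 2. Fix a partition of $\mathcal B$ into $w$ chains. Keeping residuals of clocked assertions as singletons, we have three choices.

- **(P1)** Group the residuals of each assertion. Since $d$ is non-increasing, these are chains, and $w\le2|\mathcal A|$.
- **(P2)** Group by subformula and index $m$. These chains are ordered by threshold, and $w\le n(H+2)$.
- **(P3)** For eventually exponential functions, start from (P2) and merge, for each subformula, all groups with $m\ge\ell$. Their profiles are ordered by the first entry $t/d(m)$. Hence $w=O(n^2)$.

Below, $P$ stands for a polynomial in $n$, $w$ and $\log|\mathcal B|$. It may depend on $k$ and may change between occurrences.

#### From assertions to automata

Consider a block $\exists^o\bar x$ with body $\psi$. Let $Y$ contain the variables quantified in this block or above it. By hierarchy, they all range over $o$-strategies.

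On the extensions of a fixed history, an $o$-strategy is described by a labelling of $(V/{\sim_o})^*$, and every labelling arises in this way. We use clocks that are uniform in the same sense. The strategies and the clock are then described by a tree
$$\tau:(V/{\sim_o})^*\to\mathrm{Ac}^Y\times\{0,1\}.$$
The same observation applies to the inner quantifiers. Hence whether an assertion $A$ about $\psi$ holds depends only on $\tau$ and the current position $v$. We write $(v,\tau)\models A$. A tree is *admissible* if its clock is $H$-sparse.

**Lemma 3.** Suppose that each branch of $\psi$ meets at most $j$ blocks. For every $A\in\mathcal A$ about $\psi$ and every $v\in V$, there are NPTs $\mathcal N^+$ and $\mathcal N^-$ that accept an admissible $\tau$ iff $(v,\tau)\models A$ and iff $(v,\tau)\not\models A$, respectively. They have at most $\exp_{j+1}(P)$ states and $\exp_j(P)$ priorities, and are computable from $\mathcal B$ and its ordered chains in time $\exp_{j+1}(P)$.

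*Proof.* **Case $j=0$.** The *type* of $(u,\tau)$ is the set of elements of $\mathcal B$ about subformulas of $\psi$ that hold there. For admissible $\tau$, Lemma 2 shows that the type meets each chain in an end segment. It therefore lies in a known family $\mathcal F$ of at most $(|\mathcal B|+1)^w$ sets.

At each node the automaton guesses a map $S:V\to\mathcal F$. For every $u\in V$, it checks (1) and the clauses for the other operators as equivalences. A term $\bigcirc C$ is read as $C\in S'(u')$. Here $u'$ is the successor of $u$ given by the node's label and the bindings in force at that temporal operator, and $S'$ is the guess at the child $[u']_o$.

It remains to check eventualities. An *obligation* at a node is a pair $(u,C)$, where $C$ is a residual of an undiscounted or clocked until assertion, such that either $C$ has sign $>$ and lies in $S(u)$, or $C$ has sign $<$ and does not. It is *discharged* if the assertion about the right operand lies in $S(u)$, respectively does not. Otherwise (1) passes it to a unique obligation at one child.

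We use a round-robin form of the breakpoint construction [Miyano and Hayashi, 1984]. The state points to one undiscounted or clocked until assertion and stores a set $O$ of obligations for its residuals, out of at most $2|V|$ possible ones. Undischarged members of $O$ are passed to the appropriate children. States with $O=\emptyset$ are Büchi-accepting. After such a state, the pointer advances cyclically and each child loads all its obligations for the new assertion. If there are no such assertions, all states accept.

If every obligation is eventually discharged, $O$ empties infinitely often on each branch. Conversely, suppose an obligation is passed on forever along a branch. If $O$ emptied infinitely often there, this obligation would eventually be loaded, and $O$ would never empty again. So a run accepts iff all obligations are eventually discharged.

In an accepting run the guesses equal the true types, by induction on subformulas. For bounded assertions, use (1) and downward induction on $m$. For the other until assertions, discharge gives one direction, and (1) along a finite witness or counterexample gives the other. On an admissible tree, the true types give an accepting run.

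We obtain $\mathcal N^+$ and $\mathcal N^-$ by requiring $A\in S(v)$ and $A\notin S(v)$ at the root. The number of states is $O\big((|\mathcal B|+1)^{w|V|+1}4^{|V|}\big)\le\exp_1(P)$.

**Case $j>0$.** Build an APT with states $(u,C)$, where $C\in\mathcal B$ concerns a subformula outside the scope of the quantifiers of $\psi$. Its transitions follow the clauses and (1), with $\bigcirc$ moving in direction $[u']_o$. Give $>$ assertions an odd priority and $<$ assertions an even one. An infinite path through these states eventually stays in one until subformula, so this selects the correct solutions of (1).

Suppose that $C$ concerns an inner block $\exists^{o'}\bar y\,\psi'$. For the sign $>$, take $\mathcal N^+$ for $(\psi'>t)$ at $u$ and project away $\bar y$. For the sign $<$, take $\mathcal N^-$ for $(\psi'<t)$ at $u$, project, and dualise. In both cases, narrow along $\pi:V/{\sim_{o'}}\to V/{\sim_o}$, which exists by hierarchy.

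The tree $\tau\circ\pi$ describes the same strategies and clock as $\tau$. It stays admissible under every labelling by $\bar y$. So the resulting APT correctly tests $C$, and we use it at $(u,C)$.

The whole APT has at most $|\mathcal B|\,|V|\,(1+\exp_j(P))$ states. Apply Fact 2 to it and to its dual. Alphabets have size $2^{O(n^2)}$ and there are at most $n$ directions, so the transition tables and the running time also satisfy the bound. ∎

#### Removing the clock

Quantifying over the clock in front of a universal block would cost another exponential. The following pumping argument avoids this.

**Lemma 4.** If an NPT with $M$ states and $r$ priorities accepts a tree with a $(2Mr+1)$-sparse clock, then for every $N$ it accepts a tree with an $N$-sparse clock.

*Proof.* Double the states so that they record whether the current node is a tick. Write $\Omega(q)$ for the priority of $q$.

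A *segment* is a partial run, with its input labels, whose leaves are exactly its tick nodes and whose infinite branches are accepting. For a priority $e$, its *$e$-summary* contains one pair for each leaf. The pair consists of the leaf's state and the maximum of $e$ and the priorities on the path from the root to that leaf.

Fix a set $Z$ of pairs. Let $W_i$ contain $(q,e)$ if some segment with root state $q$ has all its leaves at depth at least $i$ and has $e$-summary contained in $Z$. Then $W_{i+1}\subseteq W_i$. Moreover, $(q,e)\in W_{i+1}$ iff $q$ is not a tick state and has a transition all of whose successors $q'$ satisfy $(q',\max(e,\Omega(q)))\in W_i$. Thus $W_i$ determines $W_{i+1}$, and the sequence is constant from $i=2Mr$ on.

Take $e$ to be the least priority. It follows that a segment with all leaves at depth at least $2Mr$ has a *replacement*: a segment with the same root state, all leaves at depth at least $N$, and summary contained in the original summary.

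Now take an accepting run on a $(2Mr+1)$-sparse tree, and keep its initial segment. Inductively, each tick node of the new run is associated with an old tick node having the same state. Copy that node's label and transition. At each child, attach the replacement of the corresponding old segment. Associate each new leaf with a leaf of that old segment having the same pair.

A branch with finitely many ticks ends in a segment, so it is accepting. A branch with infinitely many ticks corresponds to an old branch with the same maximal priority in every segment, so it is accepting too. The new clock is $N$-sparse. ∎

**Proposition 1.** Given $\mathcal B$ and a partition into $w$ ordered chains, a hierarchical instance with at most $k$ alternations is decidable in time $\exp_{k+1}(P)$.

*Proof.* Write $\varphi=\exists^o\bar x\,\psi$, and apply Lemma 3 at $v_\iota$ with $j=k$.

Take $\mathcal N^+$ for $(\psi>\vartheta)$. We claim that $[\![\varphi]\!]^{\mathcal G}>\vartheta$ iff it accepts an admissible tree with infinitely many ticks on every branch. If the value exceeds $\vartheta$, some choice of $\bar x$ has positive margin, and Lemma 1(a) applies with a clock of large period. Conversely, the accepted trees of this kind form a regular language, which contains a regular tree if it is nonempty. A finite graph generating that tree has no reachable tick-free cycle. So its clock is $N$-dense for some $N$, and Lemma 1(b) gives a positive margin.

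Next, $[\![\varphi]\!]^{\mathcal G}<\vartheta$ iff the margin of $(\psi<\vartheta)$ has a positive lower bound over all choices of $\bar x$. This holds iff, for some $N\ge H$, the automaton $\mathcal N^-$ for $(\psi<\vartheta)$ accepts no $N$-sparse tree. One direction is Lemma 1(a). The other is Lemma 1(b) with the clock of period $N$. By Lemma 4 it suffices to test $N=\max(H,2Mr+1)$, where $M$ and $r$ count the states and priorities of $\mathcal N^-$.

A counter enforces sparsity. Recording the largest priority since the last tick lets us add the requirement of infinitely many ticks. Both questions thus become emptiness tests for NPTs of size $\exp_{k+1}(P)$ with $\exp_k(P)$ priorities, and Fact 4 applies. ∎

**Theorem 1.** Model checking hierarchical instances with perfect recall is decidable for effective discounting functions. For each fixed $k\ge0$ and sentences with at most $k$ alternations, it is:

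1. in $(k+1)$-EXPTIME for eventually exponential functions given in the input;
2. in $(k+1)$-EXPTIME for a fixed finite $\mathcal D$ whose members are all fast or all dyadic;
3. in $(k+2)$-EXPTIME for a fixed finite $\mathcal D$ of reciprocal functions.

*Proof.* For effective functions, $\mathcal B$ is computable, so Proposition 1 gives decidability.

*Eventually exponential functions.* Say that a rational has size $b\ge1$ if its numerator and denominator are at most $2^b$. Since $\lambda\le1-2^{-n}$, a bounded assertion with a threshold of size $b$ has horizon at most $n+2^nb$. Also $d(i)$ has size $n(i+1)$. So the thresholds of the sub-assertions have size $2^{O(n)}b$.

After at most $n$ levels, all sizes and $H$ are $2^{O(n^2)}$. Hence $\mathcal B$ is computable in exponential time and $\log|\mathcal B|=O(n^3)$. Use (P3).

*Reciprocal functions.* Let $b$ be the denominator of $\vartheta$, and let $Q$ be the product of the constants $q$ of the functions in $\mathcal D$. Every threshold has a denominator dividing $bQ^n=2^{O(n)}$. So $H$ and $|\mathcal B|$ are $2^{O(n)}$, and $\mathcal B$ is computable in exponential time. Since $w\le|\mathcal B|$, item 3 follows.

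If all functions are fast, $H$ is polynomial in $n$, and we use (P2).

If all functions are dyadic, each step keeps the threshold $t$, replaces it by $1-t$, or multiplies it by a power of two that is at most $b$. So every threshold is congruent modulo $1$ to $\pm2^j\vartheta$ for some $0\le j\le n\log_2b$. Thus $|\mathcal A|$ is polynomial in $n$, and we use (P1). ∎

**Remark.** The count of alternations may be restarted at proper subsentences, whose values depend only on the current position. Working bottom-up, decide the actual inequality for each of their assertions at each position, and treat the answers as atoms. Lemma 1 holds for these atoms because $V$ is finite, and Lemma 2 is immediate for them.

### 5.2 Lower Bounds

We work in the game $\mathcal G_2$ of Section 4.2. Notation in this subsection is independent of Section 5.1.

A strategy $x$ labels each history by a bit, which the formula $(a,x)\mathsf Xp$ reads. We abbreviate this formula by $x$. Once $a$ is bound and the play is fixed, further quantifiers range over arbitrary bit sequences along the play. We call these sequences *tracks*. No quantifier below occurs under a temporal operator.

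A *monitor* is a deterministic safety automaton that reads tracks, has polynomially many state bits, and has a transition circuit constructible in polynomial time. Add tracks $\bar g$ for its state bits and gates. A polynomial-size LTL formula $\mathrm{Run}$ then says that $\bar g$ describes its computation and that it never rejects. The values of $\bar g$ at each time depend only on the inputs up to that time. Outputs of the monitor are among these tracks.

#### Comparing long words by discounting

Fix a power law $d(i)=\kappa i^{-\eta}(1+O(i^{-\gamma}))$, where we may assume $\gamma\le1$. Fix an integer $\mu$ with $(\mu-1)\gamma\ge3$. For a parameter $n$, put
$$N=2^n,\qquad C=N^\mu,\qquad K=2C+1,\qquad a_s=\big\lceil C/\sqrt{2s-1}\,\big\rceil\quad(1\le s\le N),$$
and define
$$\omega(r,s)=d(a_r)\cdot d\big(K(r+s-1)\big)\cdot d(a_s).$$

**Lemma 5.** For all large $n$, one can compute in time polynomial in $n$ a rational $\vartheta\in(0,1)$ such that $\omega(r,s)>\vartheta$ if $r=s$, and $\omega(r,s)<\vartheta$ if $r\ne s$.

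*Proof.* All arguments of $d$ are at least $N^{\mu-1}$. Rounding and the error term of $d$ therefore cause relative errors $O(N^{-3})$, uniformly in $r$ and $s$. With $\omega_0=\kappa^3(C^2K)^{-\eta}$ we obtain
$$\omega(r,s)=\omega_0\,\rho^{-\eta/2}\big(1+O(N^{-3})\big),$$
where
$$\rho=\frac{(r+s-1)^2}{(2r-1)(2s-1)}=1+\frac{(r-s)^2}{(2r-1)(2s-1)}.$$
If $r=s$, then $\omega(r,s)/\omega_0=1+O(N^{-3})$. Otherwise $\rho\ge1+1/(4N^2)$, and
$$\omega(r,s)/\omega_0\le1-\frac{\eta}{8N^2}+O(N^{-3}).$$
Let $\vartheta$ approximate $\omega_0\big(1-\eta/(16N^2)\big)$ with relative error at most $N^{-3}$. This needs $O(n)$ bits. It takes polynomial time, since $\kappa$ is a fixed algebraic number and $\eta$ a fixed rational. ∎

**The layout.** We build a monitor that reads tracks $u,v,\alpha,\beta$. Its outputs are false until $u$ first holds. From that time on, it divides time into *frames*, numbered from $0$. Each frame has $N$ *cells* of $K$ steps. The monitor outputs the following marks:

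- $\mathit{mid}$ at the centre of every cell;
- $\mathit{in}$ exactly $a_r$ steps before the centre of the $r$-th cell from the end of each frame;
- $\mathit{out}$ exactly $a_s$ steps after the centre of the $s$-th cell from the start of each frame;
- $b_e$, for $e\in\mathbb Z_3$, throughout the frames whose number is congruent to $e$.

Since $1\le a_s\le C$, each cell contains exactly one $\mathit{in}$, one $\mathit{mid}$ and one $\mathit{out}$, in this order.

The monitor requires $\alpha$ and $\beta$ to be constant on each cell. Each frame then carries two $N$-bit numbers, read with the least significant bit first in even frames and last in odd frames. It also checks the *counter conditions*:

- $\beta=0$ in the first frame;
- $\alpha=\beta+1$ in each frame, with overflow discarded;
- $v$ holds immediately after the first frame in which $\beta$ is all ones.

Increment is a regular relation in either reading order, and $a_s$ is computable in time polynomial in $n$. So these checks are indeed performed by a monitor.

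A *mismatch* is a frame $f$ and an index $s$ such that $\alpha$ in the $s$-th cell from the end of $f$ differs from $\beta$ in the $s$-th cell from the start of $f+1$. Discounting detects mismatches. Let $\mathrm{Err}$ be the disjunction, over $e\in\mathbb Z_3$ and $(\alpha',\beta')\in\{(\alpha,\neg\beta),(\neg\alpha,\beta)\}$, of
$$\mathsf F\Big(b_e\wedge\mathit{in}\wedge\alpha'\wedge\big(\neg\mathit{mid}\ \mathsf U_d\,(\mathit{mid}\wedge\xi)\big)\Big),$$
where
$$\xi=\neg b_{e+2}\ \mathsf U_d\,\big(b_{e+1}\wedge\mathit{mid}\wedge\beta'\wedge\mathsf F_d\,\mathit{out}\big).$$
Put $E=\neg\mathrm{Run}\vee\mathrm{Err}$.

**Lemma 6.** The values of $E$ at time $0$ lie in a finite set that does not contain $\vartheta$. The value exceeds $\vartheta$ iff $\mathrm{Run}$ fails or there is a mismatch.

*Proof.* If $\mathrm{Run}$ fails, the value is $1$. Suppose it holds. Since $d$ is non-increasing, a Boolean left operand of $\mathsf U_d$ only restricts which times can be reached.

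Start at the mark $\mathit{in}$ of the $r$-th cell from the end of frame $f$. The first discounted until must stop at the centre of this cell, and contributes $d(a_r)$. The formula $\xi$ must stop at the centre of some cell $s$ of frame $f+1$, because $\neg b_{e+2}$ excludes later frames. It contributes $d(K(r+s-1))$. Finally, $\mathsf F_d\,\mathit{out}$ contributes $d(a_s)$.

So the value is the maximum of $\omega(r,s)$ over all $f,r,s$ for which the two selected bits differ, or $0$ if there are none. Now apply Lemma 5. ∎

#### Measuring long distances

For now, read $E$ as the Boolean statement "$\mathrm{Run}$ fails or there is a mismatch". We return to its numerical value at the end of the reduction.

**Lemma 7.** For each fixed $j\ge1$ there are a number $L_j\ge\exp_{j+1}(n)$ and a formula $\mathrm{Dist}_j(u,v)$, constructible in time polynomial in $n$, with the following properties.

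- It has a prenex form with $j$ blocks, the first existential.
- It contains one occurrence of $E$ and no other discounting.
- If $u$ and $v$ each hold exactly once, it is true iff $v$ holds $L_j$ steps after $u$.

*Proof.* Let $\mathrm{Dist}_1=\exists\alpha,\beta,\bar g\ \neg E$. Without mismatches, the $\beta$-word of each frame after the first is the mirror image of the preceding $\alpha$-word. Since the reading order alternates, they denote the same number. So frame $f$ carries $\beta=f\bmod2^N$, and such tracks always exist. The condition on $v$ gives $L_1=KN2^N$.

Let $\mathrm{One}(u)=\neg u\,\mathsf U\,(u\wedge\mathsf X\mathsf G\neg u)$. For tuples of tracks $\bar x,\bar y$, define $\mathrm{Shift}_j(\bar x;\bar y)$, with fresh $u$ and $v$, as
$$\forall u,v\ \Big(\big(\mathrm{One}(u)\wedge\mathrm{One}(v)\wedge\mathrm{Dist}_j(u,v)\big)\to\bigwedge_i\big(\mathsf F(u\wedge x_i)\leftrightarrow\mathsf F(v\wedge y_i)\big)\Big).$$
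It says that $\bar y$ at time $t+L_j$ equals $\bar x$ at time $t$, for all $t$. It has a prenex form with $j$ blocks, the first universal. Using a new monitor, define
$$\mathrm{Dist}_{j+1}(u,v)=\exists u',m,\alpha,\beta,\bar g\ \big(\mathrm{Run}\wedge\mathrm{One}(u')\wedge\mathrm{Shift}_j(u,m,\alpha;\,u',m,\beta)\big).$$

Here $u'$ must hold exactly $L_j$ steps after $u$. The monitor checks that $m$ holds at $u$ and nowhere strictly between $u$ and $u'$. From $u$ on, $m$ therefore marks the starts of frames of length $L_j$. The monitor also checks the counter conditions on these frames, with one bit per step and the least significant bit first.

The shift copies $\alpha$ into $\beta$ of the next frame. This forces the distance $L_{j+1}=L_j2^{L_j}$ from $u$ to $v$. Conversely, at that distance the intended tracks satisfy the formula, with $m$ extended periodically and $\alpha=\beta=0$ before $u$. ∎

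**Theorem 2.** Let $k\ge1$ and let $d$ be a power law. With thresholds in binary, model checking prenex $\mathrm{SL}^{\mathrm{disc}}[\{d\}]$ sentences with $k$ alternations on $\mathcal G_2$ is $(k+2)$-EXPTIME-hard. Without discounted operators it is $(k+1)$-EXPTIME-hard.

*Proof.* Every language in $(k+2)$-EXPTIME is decided by an alternating Turing machine in $(k+1)$-fold exponential space [Chandra et al., 1981]. We may assume that every computation reaches a halting configuration and that the initial configuration is existential. Each configuration has successors numbered $0$ and $1$, and a halting configuration is its own successor.

Choose $n$ polynomial in the input length so that Lemma 5 applies and configurations fit in $L_k$ symbols. Let $\alpha$ and $\beta$ now be tuples of tracks encoding configuration symbols. Define
$$\Phi=\exists u,u',m,e,\alpha,\beta,\bar g\ \forall z\ (a,z)\big(\mathrm{Run}\wedge\mathrm{One}(u')\wedge\mathrm{Shift}_k(u,m,\alpha;\,u',m,\beta)\big).$$
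The monitor checks that $u$ holds exactly at time $0$, and checks $m$ as in Lemma 7. This yields frames of length $L_k$. It also checks that:

- $\beta$ is the initial configuration in the first frame;
- the rejecting state never occurs;
- in each frame, $\alpha$ is successor number $b$ of $\beta$. Here $b$ is the value of $e$ at the start of the frame if $\beta$ is existential, and the value of $p$ there otherwise.

The last check is local, because $\alpha$ and $\beta$ are read in parallel.

Suppose the machine accepts. Label the histories according to a winning strategy of its existential player. All labels depend only on the history so far, so they define strategies witnessing $\Phi$.

Suppose it rejects, and fix any choice for the first block. Build a play whose values of $p$ at the starts of frames follow a winning strategy of the universal player. This is possible because the configuration required in a frame is the preceding $\alpha$-word, which is fixed before the frame is entered. On this play a check fails or a rejecting configuration appears. So $\Phi$ is false.

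The quantifier $\forall z$ merges with the first block of $\mathrm{Shift}_k$. Thus $\Phi$ has a prenex form with $k+1$ blocks.

We now restore the numerical value of $E$. Let $\Phi'$ be whichever of $\Phi$ and $\neg\Phi$ has its single occurrence of $E$ under an even number of negations. Pushing negations inward, its value is obtained from values of $E$ and Boolean values by minima, maxima, infima and suprema. By Lemma 6, all these values lie in a fixed finite set. So these operations commute with the test "$\ge\vartheta$".

Hence $[\![\Phi']\!]^{\mathcal G_2}\ge\vartheta$ iff $\Phi'$ is true in the Boolean reading. Taking prenex forms preserves values. The choice between $\Phi$ and $\neg\Phi$ depends only on $k$, and $(k+2)$-EXPTIME is closed under complement. This proves the first claim.

For the second, define $\mathrm{Dist}_1$ by a monitor that simply counts $2^n$ steps. Then $L_k\ge\exp_k(n)$, and the same reduction applies one exponential lower. ∎

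Theorems 1 and 2 give the table of Section 1. They also give a complete classification of a natural family.

**Corollary 1.** Let $k\ge1$. Let $\mathcal D$ be a fixed finite set of discounting functions $q/g(i)$, where $q$ is a positive integer and $g(i)=\sum_jP_j(i)\,m_j^i$ is a finite sum with integer polynomials $P_j$ and positive integers $m_j$. Model checking hierarchical instances with at most $k$ alternations is $(k+2)$-EXPTIME-complete if some $g$ is a polynomial, and $(k+1)$-EXPTIME-complete otherwise.

*Proof.* If $g$ is a polynomial, it is non-constant, so $q/g$ is reciprocal and a power law. Otherwise the dominant term of $g$ has $m_j\ge2$, so $q/g$ is fast. Apply Theorems 1 and 2. ∎

## 6 Conclusion and Discussion

We extended exact model checking of discounted Strategy Logic to effective discounting functions and hierarchical imperfect information. With binary thresholds and at least one alternation, hyperbolic discounting costs exactly one exponential more than exponential discounting.

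The proofs explain the difference. Exponential discounting may generate exponentially many assertions, but they fall into polynomially many chains. Dyadic discounting may have long horizons, but it generates few thresholds. Hyperbolic discounting can keep exponentially many comparisons independent, which suffices to test two long words for equality.

We do not claim that the upper bounds are tight for $k=0$. Other directions are a classification beyond Corollary 1, and operators that compare the values of two discounted goals, which would express exact equilibrium conditions.
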